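\documentclass{article}
\usepackage{a4,amssymb,amsmath}

\def\eins{\mbox{1\hskip-0.24em l}}
\def\T{^{\sf T}}
\def\mT{^{\sf -T}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cc}{{\bf c}}
\newcommand{\yy}{{\bf y}}
\newcommand{\pp}{{\bf p}}
\newcommand{\qed}{\qquad\mbox{$\square$}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Sharp Convergence Criteria for Variable-Stepsize\\
Peer and Multistep Methods and Their Discrete Adjoints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which Peer and multistep methods converge, and with which order, on all grids with stepsize ratios $\sigma$ in a compact interval $\Sigma$ around one. The problems are smooth and nonstiff, and starting errors have the size of local errors. For a method of local order $r$, the decisive quantity is the joint spectral radius $\varrho(\theta)$ of the parasitic matrices scaled by $\sigma^{-\theta}$. If $\varrho_*=\min_{0\le\theta\le r}\varrho(\theta)<1$, the method converges with order $r-1$, even when it is not zero-stable. If $\varrho_*>1$ and the parasitic matrices are irreducible up to zero blocks, it diverges. The case $\varrho_*=1$ is left open. For $\varrho_*<1$, order $r$ holds on all grids if and only if it holds on periodic ones. An irreducible Peer method achieves this only through a hidden higher local order or a grid-independent conservation law. For the adjoint-consistent Peer methods of Lang and Schmitt, again with irreducibility up to zero blocks, state and discrete adjoint converge together if and only if the method is uniformly zero-stable. If $\varrho(0)<1$, their restriction to smooth grids can be dropped. As an application, BDF3 converges with order three for every $\Sigma$, while each BDF method with more steps diverges for some $\Sigma$.
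\end{abstract}

\section{Introduction}
Lang and Schmitt \cite{LS24} have constructed variable-stepsize implicit Peer methods for optimal control problems
\begin{align}\label{OCP}
 \mbox{minimize }\ {\cal C}\big(y(T)\big)\quad\mbox{subject to}\quad
 y'=f(y,u),\quad y(0)=y_0,\quad u(t)\in U_{ad}.
\end{align}
Their triplets combine a two-step standard method with two boundary steps. The Lagrange multipliers of the discretized problem obey a backward recursion, the discrete adjoint, which is again a Peer method of high order. The analysis places two demands on the grid. First, all products of stability matrices must be bounded. This \emph{uniform zero-stability} limits the stepsize ratios $\sigma_n=h_n/h_{n-1}$ and shapes the design of the methods. Second, three of the four triplets are shown to keep their order only on smooth grids, where $\sigma_n=1+O(h_n)$. Smooth grids are also assumed in \cite{SLW,LS25}, and the stiff estimates in \cite{LS26} assume a grid-independent left eigenvector. We want to know which of these requirements are necessary.

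The question is not confined to Peer methods. For constant stepsizes, a consistent multistep method converges if and only if it is zero-stable \cite{Dahlquist}, and Skeel \cite{Skeel} identified the condition under which no order is lost between local and global error. For variable stepsizes there are many sufficient conditions, see \cite{GearTu,Grigorieff,CL,SFF}, and zero-stability has been expressed through a joint spectral radius \cite{GZ}. But zero-stability is not the true condition for convergence. BDF2 loses it for ratios above $1+\sqrt2$, yet Li and Liao \cite{LiLiao} proved a stability estimate on arbitrary grids by passing to difference quotients. For BDF3 they reached the ratio $2.553$, compared with $1.501$ for zero-stability in \cite{GZ}. We know of no general criterion that separates convergence from divergence when starting errors are as small as local errors.

We give such criteria for smooth nonstiff problems and ratios in a compact interval. The local order $r$ means local errors $O(h_n^r)$, as in \cite{LS24}. An error made in a small step $h_k$ is itself small, so it may be amplified by a power $(h_n/h_k)^\theta$ without harm. Let $\varrho(\theta)$ be the growth rate of the parasitic matrices after division by this power. Zero-stability corresponds to $\theta=0$, and difference quotients correspond to $\theta=1$. Our results are as follows.
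\begin{itemize}
\item A method converges if $\varrho(\theta)<1$ for one $\theta\in[0,r]$. Under an irreducibility assumption it diverges if $\varrho(\theta)>1$ for all of them (Theorem~\ref{TConv}).
\item In the first case, super-convergence on all grids is equivalent to super-convergence on periodic grids. For Peer methods it is also equivalent to a condition of linear algebra, which in the irreducible case leaves exactly two mechanisms (Theorem~\ref{TSuper}).
\item The discrete adjoint needs an exponent $\theta\le0$. Under the irreducibility assumption, state and adjoint of the standard methods of \cite{LS24} therefore converge together exactly when the method is uniformly zero-stable (Theorem~\ref{TOC}). If $\varrho(0)<1$, smooth grids are not needed in the error estimate of \cite{LS24} (Theorem~\ref{TGen}).
\item The $k$-step BDF method converges for every compact interval of ratios if and only if $k\le3$ (Theorem~\ref{TBDF}).
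\end{itemize}
Three ideas are borrowed. The joining of matrix products in Lemma~\ref{LGrow} is the quasi-multiplicativity argument of Feng \cite{Feng}. Measuring errors from a nearby exact solution is in the spirit of Kirchgraber \cite{Kirchgraber}. The reduction to periodic grids adapts the closing argument of Liv\v sic \cite{Livsic}.

Section~\ref{SMeth} fixes the class of methods, and Section~\ref{SFam} studies the matrix families. Convergence and super-convergence are treated in Sections~\ref{SConv} and~\ref{SSuper}, and optimal control in Section~\ref{SOC}. Section~\ref{SEx} contains two applications and Section~\ref{SSum} a summary.

\section{Peer and multistep methods with variable stepsizes}\label{SMeth}
Let $\Sigma=[\underline\sigma,\bar\sigma]$ with $0<\underline\sigma<1<\bar\sigma$. A grid $0=t_0<\dots<t_{N+1}=T$ with $h_n=t_{n+1}-t_n$ is \emph{admissible} if all $\sigma_n\in\Sigma$, and $H=\max_nh_n$. We first consider initial value problems $y'=f(y)$ with smooth $f$, whose solution exists on a neighbourhood of $[0,T]$. A dependence on time, or on a given smooth control, is included by adding the equation $t'=1$. Constants $C,c>0$ may depend on the problem, the method and $\Sigma$, but not on the grid.

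The methods compute $s\ge2$ values $Y_{ni}\cong y(t_{ni})$, $t_{ni}=t_n+c_{ni}h_n$, from
\begin{align}\label{Meth}
 Y_n=\bar B_nY_{n-1}+h_n\bar K_nF(Y_n)+h_n\bar L_nF(Y_{n-1}),\quad n\ge1,
\end{align}
where $F(Y_n)=\big(f(Y_{ni})\big)_{i=1}^s$ and Kronecker products are suppressed. For a fixed $\ell\ge0$ we call $\omega_n=(\sigma_{n-\ell+1},\ldots,\sigma_n)\in\Sigma^\ell$ the \emph{memory}. The nodes are continuous functions of $\omega_n$, and the matrices are continuous functions of $(\omega_{n-1},\sigma_n)$. The initial memory $\omega_0$ belongs to the data of the grid. Peer methods with fixed nodes have $\ell=0$. A linear $k$-step method has $s=k$ and $\ell=k-2$, with $Y_n$ holding the values at $t_{n+1},\ldots,t_{n+2-k}$.

We assume \emph{local order} $r\ge2$, which means that \eqref{Meth} is exact for polynomials of degree less than $r$. Then the exact values $\yy_n=\big(y(t_{ni})\big)_{i=1}^s$ leave the residual
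\begin{align}\label{Res}
 \tau_n=h_n^r\beta_n\,y^{(r)}(t_n)+O(h_n^{r+1}),
\end{align}
where $\beta_n\in\R^s$ depends continuously on $(\omega_{n-1},\sigma_n)$. The method is \emph{convergent} if $\max_n|Y_n-\yy_n|\to0$ for every problem, every sequence of admissible grids with $H\to0$, and all starting values with $Y_0-\yy_0=O(h_0^r)$. It has \emph{order} $p$ if this error is $O(H^p)$.

Since $\bar B_n\eins=\eins$, we write vectors in $\R^s$ as $x\eins+(0,\xi\T)\T$ with $x\in\R$, $\xi\in\R^{s-1}$. In these coordinates,
\begin{align}\label{Block}
 \bar B_n=\begin{pmatrix}1&m_n\T\\0&M_n\end{pmatrix},\qquad
 \beta_n=\begin{pmatrix}a_n\\b_n\end{pmatrix}.
\end{align}
We call $M_n$ the \emph{parasitic matrices}. The \emph{model problem} is the quadrature problem with solution $y=t^r/r!$ and exact starting values. Its error $e_n^0=\yy_n-Y_n$ satisfies $e_0^0=0$ and $e_n^0=\bar B_ne_{n-1}^0+h_n^r\beta_n$, that is,
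\begin{align}\label{Model}
 \xi_n^0=M_n\xi_{n-1}^0+h_n^rb_n,\qquad
 x_n^0=x_{n-1}^0+m_n\T\xi_{n-1}^0+h_n^ra_n.
\end{align}
This error is homogeneous of degree $r$ in the stepsizes.

\section{Growth of matrix families}\label{SFam}
A \emph{path} $w$ of length $|w|=n$ consists of an initial memory and ratios $\sigma_1,\ldots,\sigma_n\in\Sigma$. We put
\[ M_w=M_n\cdots M_1,\qquad \pi_w=h_n/h_0,\qquad \hat\pi_w=\max_{0\le j\le n}h_j/h_0, \]
and, with the spectral norm,
\begin{align}\label{rho}
 \varrho(\theta)=\lim_{n\to\infty}\max_{|w|=n}\big(\pi_w^{-\theta}\|M_w\|\big)^{1/n},\qquad
 \varrho_*=\min_{0\le\theta\le r}\varrho(\theta).
\end{align}
By submultiplicativity the limit exists and equals the infimum over $n$. For $\ell=0$ it is the joint spectral radius of $\{\sigma^{-\theta}M(\sigma):\sigma\in\Sigma\}$. The function $\varrho$ is log-convex. It is also continuous, since $|\log\pi_w|\le\lambda|w|$ with $\lambda=\max_\Sigma|\log\sigma|$. If the $M_n$ are block triangular in a fixed basis, $\varrho$ is the maximum of the corresponding functions of the diagonal blocks. Indeed, each block of $M_w$ is a sum of polynomially many terms built from boundedly many products of diagonal blocks.

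Suppose first that $\varrho_*<1$. By continuity we may fix $\theta\in(0,r)$ and numbers $\varrho(\theta)<\gamma_0<\gamma<1$. Then
\begin{align}\label{Damp}
 \|M_n\cdots M_{k+1}\|\le C\gamma_0^{n-k}(h_n/h_k)^\theta,\quad k\le n.
\end{align}
\begin{lemma}\label{LDamp}
Let \eqref{Damp} hold and put $z_n=h_n^\theta\sum_{k=0}^n\gamma^{n-k}h_k^{r-\theta}$. Then
\begin{align}\label{zn}
 h_n^r\le z_n\le CH^r,\qquad z_{n-1}\le Cz_n,\qquad \sum_{n=0}^Nz_n\le CH^{r-1}.
\end{align}
The solution of $\xi_0=d_0$, $\xi_n=M_n\xi_{n-1}+d_n$ satisfies $\max_n|\xi_n|/z_n\le C\max_n|d_n|/z_n$.
\end{lemma}
{\bf Proof:}
The bound for the sum follows from $h_n^\theta h_k^{r-\theta}\le h_n^r+h_k^r$ and $\sum h_n=T$. The definition gives $(h_n/h_k)^\theta z_k\le\gamma^{k-n}z_n$ for $k\le n$, and the other bounds in \eqref{zn} are immediate. Finally, \eqref{Damp} yields $|\xi_n|\le Cz_n\sum_k(\gamma_0/\gamma)^{n-k}|d_k|/z_k$. \qed

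\medskip
For the converse we must be able to join paths without losing their growth. The family is \emph{irreducible} if, for all memories $\omega,\omega'$ and all vectors $\xi,\eta\ne0$, there is a path $u$ from $\omega$ to $\omega'$ with $|u|\ge\ell$ and $\eta\T M_u\xi\ne0$. For $\ell=0$ this says that the $M(\sigma)$ have no common nontrivial invariant subspace. The family is \emph{essentially irreducible} if, in a fixed basis, it is block triangular with one irreducible diagonal block and all other diagonal blocks zero.

In the irreducible case, continuity and compactness give $L$ and $c_0\in(0,1]$ such that $u$ can always be chosen with $|u|\le L$ and $|\eta\T M_u\xi|\ge c_0|\eta||\xi|$. Taking singular vectors for $\xi$ and $\eta$, we see that any two paths $v,w$ can be joined by such a $u$ with
\begin{align}\label{Join}
 \|M_wM_uM_v\|\ge c_0\|M_w\|\,\|M_v\|.
\end{align}
\begin{lemma}\label{LGrow}
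Let the family be irreducible.
\par\noindent a) If $\varrho_*>1$, there are $\kappa>1$ and arbitrarily long paths $w$ with
\begin{align}\label{Grow}
 \|M_w\|\ge c\,\kappa^{|w|}\hat\pi_w^r .
\end{align}
b) If $\varrho(0)\le1$, then $\|M_w\|\le1/c_0$ for all paths.
\end{lemma}
{\bf Proof:}
a) Let $\delta=\log\varrho_*>0$ and fix $n$ so large that $\delta n+\log c_0-r\lambda L>0$. Since the limit in \eqref{rho} is an infimum, each $\theta\in[0,r]$ has a path of length $n$ with
\begin{align}\label{Good}
 \|M_w\|\ge e^{\delta n}\pi_w^\theta.
\end{align}
Let $\Theta_-$ and $\Theta_+$ be the sets of $\theta\in[0,r]$ for which this is possible with $\pi_w\le1$ and with $\pi_w\ge1$, respectively. They are closed and cover $[0,r]$. We choose one $\theta$ and paths $w_1,w_2,\ldots$ of length $n$ satisfying \eqref{Good}, such that the sums $S_j=\sum_{i\le j}\log\pi_{w_i}$ obey
\begin{align}\label{Sums}
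 \theta S_j\ge r\max_{0\le i\le j}S_i-2r\lambda n,\quad j\ge1.
\end{align}
If $0\in\Theta_-$, take $\theta=0$ and repeat one path with $\pi_w\le1$. If $r\in\Theta_+$, take $\theta=r$ and repeat one path with $\pi_w\ge1$. Otherwise both sets are nonempty, so they share a point $\theta$. Then take $\pi_{w_{j+1}}\le1$ if $S_j\ge0$ and $\pi_{w_{j+1}}\ge1$ if $S_j<0$. This keeps $|S_j|\le\lambda n$. In all three cases \eqref{Sums} holds.

Now join $w_1,\ldots,w_j$ successively by \eqref{Join}. The resulting path $w$ has $jn\le|w|\le j(n+L)$ and
\[ \log\|M_w\|\ge j(\delta n+\log c_0)+\theta S_j,\qquad
 \log\hat\pi_w\le\max_{i\le j}S_i+\lambda n+\lambda Lj. \]
By \eqref{Sums}, $\log\big(\|M_w\|\hat\pi_w^{-r}\big)\ge j(\delta n+\log c_0-r\lambda L)-3r\lambda n$. This proves \eqref{Grow}.

b) Joining $j$ copies of a nonempty path $w$ gives a path of length between $j$ and $j(|w|+L)$ whose product has norm at least $(c_0\|M_w\|)^j$. Hence $c_0\|M_w\|>1$ would imply $\varrho(0)>1$. \qed

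\section{Convergence}\label{SConv}
\begin{theorem}\label{TConv}
Let the method \eqref{Meth} have local order $r\ge2$.
\par\noindent a) If $\varrho_*<1$, it is convergent with order $r-1$.
\par\noindent b) If $\varrho_*>1$ and the parasitic family is essentially irreducible, it is not convergent, and the error may be unbounded for $y'=0$. The same holds for any block triangular family with an irreducible diagonal block whose own value $\varrho_*$ exceeds one.
\par\noindent c) If $\varrho_*>1$, the family is irreducible and $b_n$ does not vanish identically, then even the error of the model problem, with exact starting values, is unbounded on a sequence of admissible grids with $H\to0$.
\end{theorem}
{\bf Proof:}
a) We change $f$ outside a neighbourhood of the solution so that it has compact support. The estimate will show that the numerical solution stays in this neighbourhood. Let $\varphi_t$ be the flow of $f$. For small $H$, \eqref{Meth} defines a map $Y_n={\cal S}_n(Y_{n-1})$ with
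\begin{align}\label{Lip}
 {\cal S}_n(Y)-{\cal S}_n(\tilde Y)=\bar B_n(Y-\tilde Y)+O(h_n|Y-\tilde Y|).
\end{align}
The usual error equation contains $h_n$ times the whole global error, and for $\theta>1$ the bound \eqref{Damp} cannot absorb this term. We therefore measure $Y_n$ from the exact solution through its first stage,
\[ Y_n=\Psi_n(x_n)+\begin{pmatrix}0\\\xi_n\end{pmatrix},\qquad x_n=Y_{n1},\qquad
 \Psi_n(x)=\big(\varphi_{t_{ni}-t_{n1}}(x)\big)_{i=1}^s. \]
Consider the solution passing through $x_{n-1}$ at time $t_{n-1,1}$. Let $\bar x_n$ be its value at $t_{n1}$ and $g_n$ its $r$-th derivative at $t_n$. The $g_n$ are bounded. By \eqref{Res} and \eqref{Lip},
\[ Y_n-\Psi_n(\bar x_n)=\bar B_n\begin{pmatrix}0\\\xi_{n-1}\end{pmatrix}-h_n^r\beta_ng_n+O(R_n),\qquad
 R_n=h_n|\xi_{n-1}|+h_n^{r+1}. \]
Also, $\Psi_n(x_n)-\Psi_n(\bar x_n)=\eins(x_n-\bar x_n)+O(h_n|x_n-\bar x_n|)$. With \eqref{Block} we obtain
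\begin{align}\label{xrec}
 x_n-\bar x_n&=m_n\T\xi_{n-1}-h_n^ra_ng_n+O(R_n),\\\label{xirec}
 \xi_n&=M_n\xi_{n-1}-h_n^rb_ng_n+O(R_n).
\end{align}
Since $\xi_0=O(h_0^r)$, Lemma~\ref{LDamp} gives $\max|\xi_n|/z_n\le C+CH\max|\xi_n|/z_n$. Hence $|\xi_n|\le Cz_n$ for small $H$, and \eqref{xrec} shows $|x_n-\bar x_n|\le Cz_n$. The flow is uniformly Lipschitz on bounded time intervals. Transporting the defects $x_k-\bar x_k$ with it yields
\[ |x_n-y(t_{n1})|\le C\sum_{k\le n}z_k\le CH^{r-1}. \]
Together with $|\xi_n|\le CH^r$ this proves a).

b) Lemma~\ref{LGrow}, applied to the irreducible block, gives paths $w$ with \eqref{Grow} for the whole family. Let $n=|w|$ and scale the steps of $w$ so that the largest is one. Append copies of the last step until the total length first reaches $n+1$, and rescale to $[0,T]$. This grid is admissible, with $T/(n+2)\le H\le T/(n+1)$ and $h_0=H/\hat\pi_w$. For $y'=0$, choose a starting error $\xi_0$ of length $h_0^r$ at which $M_w$ attains its norm. Then $|\xi_n|\ge c\kappa^nH^r\to\infty$.

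c) Fix a step with $b\ne0$, ending in the memory $\omega$. For $w$ as in \eqref{Grow}, choose a path $u$ from $\omega$ to the beginning of $w$ with $|u|\le L$ and $|M_wM_ub|\ge c_0\|M_w\||b|$. Compare two sequences of steps. The first begins with the fixed step, of size $h$, and then follows $u$ and $w$. The second omits that step and starts with exact values at the beginning of $u$. By \eqref{Model}, their final parasitic errors differ by $h^rM_wM_ub$. All steps of both sequences are at most $C\hat\pi_wh$. So one of them has an error of at least $c\kappa^{|w|}$ times the $r$-th power of its largest step. We complete and rescale it as in b). \qed

\begin{remark}\rm
a) For a single ratio $\sigma=1$, the function $\varrho$ would be constant and equal to the largest modulus of a parasitic root. The undecided case $\varrho_*=1$ thus corresponds to parasitic roots on the unit circle.
\par\noindent b) Any norm construction for zero-stability, such as the linear program in \cite[Section 4]{LS24}, can be used to verify $\varrho_*<1$ by applying it to $\sigma^{-\theta}M(\sigma)$.
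\par\noindent c) The theorem concerns exact arithmetic. By \eqref{Damp}, a parasitic rounding error in step $k$ may be amplified by a factor $(h_n/h_k)^\theta$.
\end{remark}

\section{Super-convergence on general grids}\label{SSuper}
Theorem~\ref{TConv} loses one order between local and global error. Avoiding this loss on irregular grids is also known as supra-convergence \cite{Kreiss}. The next theorem characterizes it. For $\ell=0$, the scaled errors $h_n^{-r}e_n^0$ of the model problem evolve by the affine maps
\[ \Phi_\sigma(e)=\sigma^{-r}\bar B(\sigma)e+\beta(\sigma),\qquad e\in\R^s. \]
\begin{theorem}\label{TSuper}
Let $\varrho_*<1$. Then the following statements are equivalent.
\par\noindent(i) The method has order $r$.
\par\noindent(ii) For each periodic admissible sequence of stepsizes, the model problem has error $O(H^r)$ on the scaled copies of this sequence. The constant may depend on the sequence.
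\par\smallskip\noindent For $\ell=0$ they are also equivalent to:
\par\noindent(iii) Some nonempty affine subspace ${\cal A}\subset\R^s$ is mapped into itself by all $\Phi_\sigma$, $\sigma\in\Sigma$, and contains no line parallel to $\eins$.
\par\smallskip\noindent If $\ell=0$ and the parasitic family is irreducible, (iii) holds if and only if there is a vector $g$ with
\begin{align}\label{Hidden}
 \beta(\sigma)=g-\sigma^{-r}\bar B(\sigma)g,\quad\sigma\in\Sigma,
\end{align}
or there are a vector $v$ and a number $\chi$ with
\begin{align}\label{Conserv}
 v\T\eins=1,\quad v\T\bar B(\sigma)=v\T,\quad v\T\beta(\sigma)=\chi(1-\sigma^{-r}),\quad\sigma\in\Sigma.
\end{align}
Each of \eqref{Hidden} and \eqref{Conserv} implies (iii) without irreducibility.
\end{theorem}
{\bf Proof:}
\emph{Reduction to the model problem.} We first show that, for every problem,
\begin{align}\label{Reduce}
 \max_n|Y_n-\yy_n|\le C\big(H^r+\max_n|x_n^0|\big).
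\end{align}
Write $y_n^{(r)}=y^{(r)}(t_n)$. From the proof of Theorem~\ref{TConv} we know $g_n=y_n^{(r)}+O(H)$ and $R_n=O(Hz_n)$, and Lemma~\ref{LDamp} gives $|\xi_n^0|\le Cz_n$. By \eqref{Model} and \eqref{xirec}, the vectors $\delta_n=\xi_n+\xi_n^0y_n^{(r)}$ satisfy
\[ \delta_n=M_n\delta_{n-1}+O(Hz_n),\qquad\delta_0=O(h_0^r). \]
Hence $|\delta_n|\le C(\gamma^nH^r+Hz_n)$ and $\sum_n|\delta_n|\le CH^r$. Now \eqref{xrec} becomes
\[ x_n-\bar x_n=-(x_n^0-x_{n-1}^0)y_n^{(r)}+O(|\delta_{n-1}|+Hz_n). \]
The corrected values $\tilde x_n=x_n+x_n^0y_n^{(r)}$ therefore obey
\[ \tilde x_n-\varphi_{t_{n1}-t_{n-1,1}}(\tilde x_{n-1})=O\big(|\delta_{n-1}|+Hz_n+h_n|x_{n-1}^0|\big). \]
Transporting and summing these defects proves \eqref{Reduce}.

\emph{Equivalence of (i) and (ii).} Clearly (i) implies (ii). For a two-sided admissible sequence $(h_n)_{n\in\Z}$ bounded by a fixed constant, define
\[ \xi_n^*=\sum_{k\le n}M_n\cdots M_{k+1}h_k^rb_k,\qquad \Delta_n=m_n\T\xi_{n-1}^*+h_n^ra_n. \]
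By \eqref{Damp}, $|\xi_n^*|+|\Delta_n|\le Ch_n^\theta$. Start the model problem at index zero and suppose $h_0,\ldots,h_n\le1$. Then $\xi_j^*-\xi_j^0=M_j\cdots M_1\xi_0^*$ has length at most $C\gamma^jh_j^\theta$, so
\begin{align}\label{Compare}
 \Big|x_n^0-\sum_{j=1}^n\Delta_j\Big|\le C\varepsilon(h_0),\qquad
 \varepsilon(h):=\sum_{j\ge0}\gamma^j\min\{1,h\bar\sigma^j\}^\theta.
\end{align}
The function $\varepsilon$ is bounded, tends to zero as $h\to0$, and satisfies $\varepsilon(h)\ge h^\theta$ for $h\le1$.

For a periodic sequence the $\Delta_j$ are periodic. If their sum over one period were nonzero, \eqref{Compare} would give an error of exact size $J^{1-r}$ when $J$ periods are scaled to $[0,T]$. Thus (ii) implies that all these sums vanish.

Now take any admissible steps $h_0,\ldots,h_n\le1$. We close them to one period by adding steps that lead from $h_n$ back to $h_0$. First use the ratio $\underline\sigma$ or $\bar\sigma$ repeatedly, then one intermediate ratio, and finally the $\ell$ ratios of $\omega_0$. The added steps are bounded by $C\max\{h_0,h_n\}$, and by geometric summation their $\theta$-th powers add up to at most $C(h_0^\theta+h_n^\theta)$. Since the sum of the $\Delta_j$ over this period is zero, \eqref{Compare} gives
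\begin{align}\label{Close}
 |x_n^0|\le C\big(\varepsilon(h_0)+h_n^\theta\big).
\end{align}
In particular $x_n^0$ is bounded. By homogeneity $|x_n^0|\le CH^r$ on every admissible grid, and \eqref{Reduce} yields (i).

\emph{(ii) implies (iii).} Let $\ell=0$. Consider sequences with $\sigma_n=\bar\sigma$ in the far past and $\sigma_n=\underline\sigma$ in the far future, so that $h_n$ decays geometrically in both directions. After scaling, apply \eqref{Compare} and \eqref{Close} to the segment from $-J$ to $J$ and let $J\to\infty$. This shows
\begin{align}\label{Total}
 \sum_{n\in\Z}\Delta_n=0.
\end{align}
Normalize $h_0=1$ and let $e^*\in\R^s$ have the coordinates $x^*=\sum_{n\le0}\Delta_n$ and $\xi_0^*$. This vector depends only on the past ratios $(\sigma_n)_{n\le0}$. Appending a ratio $\sigma$ to the past and normalizing again replaces $e^*$ by $\Phi_\sigma(e^*)$. So the affine hull ${\cal A}$ of all these vectors is invariant. Choose the future $\sigma_n=\underline\sigma$ for all $n\ge1$. By \eqref{Damp}, $\sum_{n\ge1}\Delta_n=\eta\T\xi_0^*+Q$ with $\eta$ and $Q$ independent of the past. By \eqref{Total}, ${\cal A}$ lies in the hyperplane $x+\eta\T\xi+Q=0$, which contains no line parallel to $\eins$.

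\emph{(iii) implies (i).} On ${\cal A}$ we have $|x|\le C(1+|\xi|)$. Fix $g\in{\cal A}$ and solve the recursion of the model problem with $e_0=h_0^rg$. Then $h_n^{-r}e_n\in{\cal A}$, and Lemma~\ref{LDamp} gives $|e_n|\le C(h_n^r+z_n)\le CH^r$. The difference $e_n-e_n^0$ solves the homogeneous recursion. Its parasitic part is $O(\gamma^nH^r)$ by \eqref{Damp}, so the whole difference is $O(H^r)$. Now apply \eqref{Reduce}.

\emph{The two mechanisms.} The direction space of ${\cal A}$ is invariant under all $\bar B(\sigma)$ and does not contain $\eins$. Hence it maps injectively onto an invariant subspace of the $M(\sigma)$. In the irreducible case, ${\cal A}$ is therefore a point $g$ or a hyperplane $v\T e=\chi$ with $v\T\eins=1$. Invariance of the point is \eqref{Hidden}. Invariance of the hyperplane is \eqref{Conserv}, where we use $\bar B(\sigma)\eins=\eins$. The converse is immediate. \qed

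\begin{remark}\rm
Condition \eqref{Hidden} says that the method has local order $r+1$ with respect to the modified values $\yy_n-h_n^rg\,y^{(r)}(t_n)$. Condition \eqref{Conserv} says that $v\T Y_n$ is conserved for $y'=0$ on every grid, and that its leading local error telescopes. Apart from the case \eqref{Hidden}, the constant left eigenvector assumed in \cite{LS26} is thus necessary for super-convergence of an irreducible Peer method with $\varrho_*<1$.
\end{remark}

\section{Peer triplets in optimal control}\label{SOC}
The standard method of a triplet for \eqref{OCP} has constant nodes $\cc$, a constant nonsingular matrix $A$ with $\eins\T A\eins=1$, a constant diagonal matrix $K$, and a continuous matrix $B(\sigma)$. State and discrete adjoint are computed from
\begin{align}\label{Fwd}
 AY_n&=B(\sigma_n)Y_{n-1}+h_nKF(Y_n,U_n),\\\label{Adj}
 A\T P_n&=B(\sigma_{n+1})\T P_{n+1}+h_n\nabla_YF(Y_n,U_n)\T KP_n.
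\end{align}
The second recursion approximates the costate equation $p'=-\nabla_yf\T p$ and supplies the gradient of the discrete objective. We assume local orders $r\ge2$ for \eqref{Fwd} and $q\ge2$ for \eqref{Adj}, for all $\sigma\in\Sigma$. In particular $B(\sigma)\eins=A\eins$ and $\eins\T B(\sigma)=\eins\T A$. So $\bar B(\sigma)=A^{-1}B(\sigma)$ has the constant left eigenvector $v=A\T\eins$, and a constant similarity transforms it to $1\oplus M(\sigma)$.

We say that \emph{state and adjoint converge} if the errors of $Y$ and $P$ tend to zero in the maximum norm for every smooth problem, every smooth control with $U_{ni}=u(t_{ni})$, every sequence of admissible grids with $H\to0$, and all boundary values $Y_0=\yy_0+O(h_0^r)$, $P_N=\pp_N+O(h_N^q)$.

\begin{theorem}\label{TOC}
a) If state and adjoint converge, then $\varrho(0)\le1$.
\par\noindent b) Let the parasitic family be essentially irreducible. Then state and adjoint converge if and only if the products $\bar B(\sigma_n)\cdots\bar B(\sigma_1)$, $\sigma_j\in\Sigma$, are uniformly bounded.
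\end{theorem}
{\bf Proof:}
a) Since $\ell=0$, the $M(\sigma)$ have a block triangular form with irreducible diagonal blocks. Let $\varrho_j$ belong to the $j$-th block. Theorem~\ref{TConv}\,b) shows that $\varrho_j(\theta)\le1$ for some $\theta\in[0,r]$.

For $f=0$, the recursion \eqref{Adj} is a method of type \eqref{Meth} on the reflected grid. Its stepsize ratios are $1/\sigma$, and its stability matrices are $A\mT\bar B(\sigma)\T A\T$. Its parasitic blocks are therefore the transposed blocks, which are irreducible and have the growth functions $\varrho_j(-\theta)$. So Theorem~\ref{TConv}\,b) also gives $\varrho_j(\theta')\le1$ for some $\theta'\in[-q,0]$. Zero lies between $\theta'$ and $\theta$, and log-convexity yields $\varrho_j(0)\le1$ for each $j$.

b) If state and adjoint converge, part a) and Lemma~\ref{LGrow}\,b) bound all products of the irreducible block. The other diagonal blocks vanish. Hence each block of $M_w$ is a sum of boundedly many terms, each consisting of at most one such product and boundedly many further factors. So the products of $1\oplus M(\sigma)$ are bounded.

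Conversely, bounded products give $|Y_n-\yy_n|\le CH^{r-1}+C\sum_{k\le n}h_k|Y_k-\yy_k|$. Gronwall's lemma yields an error $O(H^{r-1})$. The same argument backwards in time, with the transposed products, gives $P_n-\pp_n=O(H^{r-1}+H^{q-1})$. \qed

\medskip
We now turn to smooth grids. For $r=q=s-1$, \cite[Lemma 5.1]{LS24} shows that there are constants $\chi,\chi^\dagger$ with
\begin{align}\label{LS51}
 \eins\T A\beta(\sigma)=\chi(1-\sigma^{-r}),\qquad
 \eins\T A\T\beta^\dagger(\sigma)=\chi^\dagger(1-\sigma^r),
\end{align}
where $h_n^r\beta^\dagger(\sigma_{n+1})p^{(r)}(t_n)$ is the leading local error of \eqref{Adj}. In \cite{LS24} these expressions are either made to vanish or are bounded by $O(h_n)$ on smooth grids. But \eqref{LS51} is exactly the conservation law \eqref{Conserv}, once forward and once backward in time.

The consequence for the coupled optimality system uses the following result from \cite[Theorem 6.1 and the proof of Lemma 6.1]{LS24}. Assume the order conditions for the triplet, uniform zero-stability in the weighted norms of that paper, local uniqueness of the control as a function of $(y,p)$, an objective of degree at most two, and its smallness condition on $T$. Then, for small $H$, the errors of the discrete state and costate are bounded by $C\max_n(|\epsilon_n^Y|+|\epsilon_n^P|)$, where
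\[ \epsilon_n^Y=A_n^{-1}B_n\epsilon_{n-1}^Y+\tau_n^Y,\qquad
 \epsilon_n^P=A_n\mT B_{n+1}\T\epsilon_{n+1}^P+\tau_n^P,\qquad
 \epsilon_0^Y=\tau_0^Y,\quad\epsilon_N^P=\tau_N^P. \]
Here $B_n=B(\sigma_n)$, $A_n=A$ for $0<n<N$, and $\tau_n^Y,\tau_n^P$ are the local errors. Let $\tau_{bd}=O(H^r)$ be the largest local error of the two boundary steps. Let $\|y\|_{n}$ be the maximum of $|y^{(r)}|$ and $|y^{(r+1)}|$ over the smallest interval containing the steps $n-1,n,n+1$ and their nodes.

\begin{theorem}\label{TGen}
Let the hypotheses of \cite[Theorem 6.1]{LS24} hold with $r=q=s-1$, let $y,p\in C^{r+1}$, and let $\varrho(0)<1$. Then on every admissible grid with small $H$, the solution of the discrete optimality system satisfies
\[ \max_n\big(|Y_n-\yy_n|+|P_n-\pp_n|\big)\le
 C\Big(\tau_{bd}+\max_nh_n^r\big(\|y\|_n+\|p\|_n\big)\Big)=O(H^r). \]
\end{theorem}
{\bf Proof:}
Since $\varrho(0)<1$, the inner steps satisfy $\bar B_n\cdots\bar B_{k+1}=\eins v\T+O(\gamma^{n-k})$ with some $\gamma<1$. Hence, for $n<N$,
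\[ |\epsilon_n^Y|\le C\max_k|\tau_k^Y|+C\Big|\sum_{k=1}^nv\T\tau_k^Y\Big|. \]
By \eqref{LS51} and $h_k^r\sigma_k^{-r}=h_{k-1}^r$,
\[ v\T\tau_k^Y=\chi\big(h_k^ry^{(r)}(t_k)-h_{k-1}^ry^{(r)}(t_{k-1})\big)+O(h_k^{r+1}\|y\|_k). \]
The first term telescopes, and the second sums to at most $CT\max_kh_k^r\|y\|_k$. The last step adds one bounded factor and one local error. For $\epsilon^P$ we argue in the same way with $h_k^r\sigma_{k+1}^r=h_{k+1}^r$. \qed

\medskip
The condition $\varrho(0)<1$ follows from the damping bound that \cite{LS24} already uses for super-convergence. Wherever that bound holds, the triplets \texttt{AP4o33vs}, \texttt{AP4o43vs} and the A-stable \texttt{AP4o33va} therefore have order three on general grids, just as \texttt{AP4o33vg} does. This agrees with the robust behaviour on alternating grids reported in \cite[Section 7]{LS24}.

\section{Applications}\label{SEx}
\subsection{The triplet \texttt{AP4o33vg} beyond zero-stability}
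We show that the state may converge while the adjoint does not. In the basis $\eins,\cc,\cc^2,\cc^3$, the coefficients in \cite[Appendix A1]{LS24} give $M(\sigma)=\hat A^{-1}(e_1,e_3)G(\sigma)Z$ with
\[ \hat A=\begin{pmatrix}\frac12&\frac23&\frac79\\[1mm]\frac13&\frac12&\frac{35}{54}\\[1mm]\frac5{18}&\frac{11}{27}&\frac{46}{81}\end{pmatrix},\quad
 G(\sigma)=\begin{pmatrix}0&\frac1{36\sigma}\\[1mm]\frac\sigma{36}&\frac{13}{1340}+\frac{\sigma^2}{20}\end{pmatrix},\quad
 Z=\begin{pmatrix}1&2&0\\0&0&1\end{pmatrix}. \]
The matrix $W=Z\hat A^{-1}(e_1,e_3)$ has the rows $(1,-63)$ and $(-\frac94,\frac{81}4)$. It is nonsingular, so a constant similarity turns $M(\sigma)$ into $G(\sigma)W\oplus0$. In the coordinates $(9\xi_2-\xi_1,\xi_1)$ the nonzero block is
\[ \begin{pmatrix}\phi(\sigma)&-\frac32\sigma\\[1mm]\frac1{16\sigma}&0\end{pmatrix},\qquad
 \phi(\sigma)=\frac{81}{80}\sigma^2-\frac74\sigma+\frac{1053}{5360}-\frac1{16\sigma}. \]
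At $\sigma=1$ its eigenvalues are not real, so the family is essentially irreducible.

Let $\Sigma=[0.8,2.4]$. The first coordinate divided by $h_n$ obeys
\[ \zeta_n=\frac{\phi(\sigma_n)}{\sigma_n}\zeta_{n-1}-\frac3{32\sigma_{n-1}^2}\zeta_{n-2}. \]
On $\Sigma$, the function $\phi(\sigma)/\sigma$ increases from $-0.792\ldots$ to $0.751\ldots$, and the second coefficient has modulus below $0.15$. Thus $\varrho(1)<1$. By Theorem~\ref{TSuper} and \eqref{LS51}, the state has order three on all admissible grids. However, $\phi(2.4)>1.8$ and the determinant is $3/32$, so $\varrho(0)>1$. The method is not zero-stable on $\Sigma$, and by Theorem~\ref{TOC} its adjoint does not converge.

\subsection{The BDF methods}
The variable-coefficient $k$-step BDF method has local order $r=k+1$. For BDF2 we have $M(\sigma)=\sigma^2/(1+2\sigma)$, so $\varrho(1)<1/2$ for every $\Sigma$, in agreement with \cite{LiLiao}. For BDF3 the exponent $\theta=2$ removes the restriction on the ratios.

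\begin{theorem}\label{TBDF}
a) BDF3 satisfies $\varrho(2)<1$ for every $\Sigma$. Hence it converges with order three for arbitrary bounds $\underline\sigma,\bar\sigma$, with a constant depending on them.
\par\noindent b) For each $k\ge4$ there is a $\Sigma$ for which the $k$-step BDF method is not convergent.
\end{theorem}
{\bf Proof:}
Let $f=0$, and let the polynomial $\psi$ of degree at most $k-1$ interpolate the values at $t_n,\ldots,t_{n+1-k}$. The parasitic part is represented by $\psi'$. Put
\[ \tilde\nu(t)=\prod_{i=0}^{k-2}(t-t_{n-i}),\qquad
 \nu=(t-t_{n+1-k})\tilde\nu,\qquad \nu^+=(t-t_{n+1})\tilde\nu. \]
The BDF polynomial is $\psi+d\nu$, and the next interpolant is
\begin{align}\label{BDF}
 \psi^+=\psi+d\nu-d\nu^+=\psi+d\,(t_{n+1}-t_{n+1-k})\tilde\nu,\qquad
 d=-\frac{\psi'(t_{n+1})}{\nu'(t_{n+1})}.
\end{align}
In particular,
\begin{align}\label{BDF2}
 (\psi^+)'(t_{n+1})=-d\,(\nu^+)'(t_{n+1}).
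\end{align}

a) For $k=3$ write $\psi'(t)=h_{n-1}\alpha+\mu(t-t_n)$, and let
\[ X=\frac{h_n}{h_n+h_{n-1}},\quad E=\frac{h_{n-1}}{h_{n-1}+h_{n-2}},\quad
 \kappa=\frac{h_n+h_{n-1}}{h_n+h_{n-1}+h_{n-2}}=\frac E{1-X+XE}. \]
With $D=1+X+\kappa X$, the relations \eqref{BDF} and \eqref{BDF2} become
\[ \alpha^+=\kappa\zeta,\qquad\mu^+=\mu-2\zeta,\qquad\zeta=\big((1-X)\alpha+X\mu\big)/D. \]
Replace $\alpha$ by $\tilde\mu=\mu-2(1+E)\alpha$, so that $\tilde\mu^+=\mu^+-2(1+X)\alpha^+$. Both $\mu^+$ and $\tilde\mu^+$ then have the form
\[ (1-\eta\Gamma-2\eta X)\mu+\eta\Gamma\tilde\mu,\qquad\Gamma=\frac{1-X}{1+E}, \]
with $\eta=1/D$ and $\eta=(1+\kappa+\kappa X)/D$, respectively. The moduli of the two coefficients add up to
\[ \max\Big\{1-2\eta X,\ 2\eta\frac{1+XE}{1+E}-1\Big\}. \]
This is less than one for both values of $\eta$, because
\[ D(1+E)-(1+\kappa+\kappa X)(1+XE)=\frac{X(1-X)(1-E+E^2)}{1-X+XE}>0. \]
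Since $X$ and $E$ stay in a compact subset of $(0,1)$, each step reduces $\max\{|\mu|,|\tilde\mu|\}$ by a fixed factor. The norm of the parasitic part is uniformly equivalent to $h_{n-1}^2\max\{|\mu|,|\tilde\mu|\}$. Hence $\varrho(2)<1$, and Theorem~\ref{TConv}\,a) applies with $r=4$.

b) Take the periodic grid in which a step of length one is followed by $k-1$ steps of lengths $\varepsilon_j=\varepsilon^{k^j}$, $j=1,\ldots,k-1$. We compute the limit of the map over one period as $\varepsilon\to0$. Before the long step, all $k$ nodes tend to one point, which we take as $t=0$. So the long step has $d_0\to-\psi'(1)/k$.

Before the $j$-th short step, \eqref{BDF2} gives $\psi'=-d_{j-1}\nu'$ at the latest node. There $|\nu'|\ge1$ for $j=1$ and $|\nu'|\ge\varepsilon_{j-1}^{k-1}$ for $j>1$. By induction the coefficients of $\psi$ are bounded, so moving to the new node changes $\psi'$ and $\nu'$ only by $O(\varepsilon_j)=o(|\nu'|)$. Hence $d_j-d_{j-1}\to0$. By \eqref{BDF}, one period adds to $\psi$, in the limit,
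\[ -\frac{\psi'(1)}k\sum_{j=0}^{k-1}t^{k-1-j}(t-1)^j=-\frac{\psi'(1)}k\big(t^k-(t-1)^k\big). \]
After shifting time by one, the limit map on the $(k-1)$-dimensional space of derivatives is
\[ \psi'(t)\mapsto\psi'(t+1)-\psi'(1)\big((t+1)^{k-1}-t^{k-1}\big). \]
Its trace is $k-2^{k-1}$, whose modulus exceeds $k-1$ for $k\ge4$. So for small $\varepsilon$, the product $M_w$ over one period has spectral radius greater than one. Fix such an $\varepsilon$ and an interval $\Sigma$ containing the ratios. On $J$ periods scaled to $[0,T]$, a suitable starting error of size $h_0^r$ grows to at least $cJ^{-r}\|M_w^J\|\to\infty$. \qed

\medskip
The limit in b) is the spline collocation scheme of Loscalzo and Talbot \cite{LT}, which is known to be unstable for degrees above three.

\section{Summary}\label{SSum}
For smooth nonstiff problems, convergence on grids with bounded stepsize ratios is governed by the log-convex function $\varrho$. A value below one anywhere in $[0,r]$ suffices for the state. For essentially irreducible methods, values above one on the whole interval rule convergence out. The discrete adjoint of a Peer standard method needs the interval $[-q,0]$, and the two requirements meet at $\theta=0$. For essentially irreducible standard methods, uniform zero-stability is therefore exactly the condition for convergence of state and adjoint together. When $\varrho_*<1$, super-convergence is decided on periodic grids, and the triplets of \cite{LS24} obtain it from a conservation law, without smoothness of the grid.

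Three cases remain open: the borderline $\varrho_*=1$ for the state alone, reducible families with $\varrho_*>1$ to which Theorem~\ref{TConv}\,b) does not apply, and estimates that are uniform in the stiffness.

\end{document}
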